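# Exact Optimality of TDMA-TIN in an Interference-Limited Regime of the M×2 X Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time division combined with treating interference as noise (TDMA-TIN) is known to come within a constant gap of the sum-capacity of some Gaussian X channels. We show that, with power control, it attains the sum-capacity of the real $M\times2$ X channel exactly in a regime that has nonempty interior and allows arbitrarily large interference-to-noise ratios (INRs). The transmitters are divided into two cells, and three conditions are imposed. Within each cell, the cross-to-direct gain ratios have the same sign. The INRs that the transmitters of a cell would cause at that cell's SNR differ by at most a small constant $c=c(M)$. Finally, $(1+\mathrm{INR})^5\le c\,\mathrm{SNR}$. Examples with three transmitters show that the first condition cannot be dropped, and that the second is tight up to a constant factor at large INR.

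## I. Introduction

A receiver that treats interference as noise (TIN) needs no knowledge of the interfering codebooks, so it is natural to ask when this costs nothing. For the 2-user interference channel (IC), TIN attains the sum-capacity in the noisy interference regime of [2], which was recently enlarged in [3]. The result of [2] carries over to the $2\times2$ X channel [4].

With more transmitters than receivers, the general results are approximate. A regime of constant-gap optimality for the X channel was found in [5]. Gherekhloo, Chaaban and Sezgin enlarged it for the $3\times2$ channel by means of an entropy-difference lemma, reporting a gap of 7 bits for TDMA-TIN [1], and later treated the $M\times2$ channel [6]. Similar results hold for cellular uplinks [7], [8].

Exact results face a specific obstacle. Plain TIN is optimal for certain interfering multiple access channels [9], but when the users of a cell have different cross-to-direct gain ratios, time division improves on it [10]. A tight converse must then hold with equality for several different Gaussian inputs and fail to do so for their average. The exact sum-capacity under noisy interference was left open in [10].

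In this paper, we determine the sum-capacity of the real $M\times2$ X channel when the gain ratios in each cell have equal signs, the *spread* of the INRs in each cell is well below the noise level, and the INRs are at most a small multiple of $\mathrm{SNR}^{1/5}$. The interference itself may be far above the noise. The main tool is an entropy-difference lemma which, unlike that of [1], has no additive loss. It shows that non-Gaussian codes gain less from overlapping transmissions than time division gains by removing the overlap. It rests on a dimension-free estimate related to Cramér's decomposition theorem.

Several ingredients come from earlier work. The message side information follows [1], [5]. Non-Gaussian perturbations were studied in [11], and their connection with Cramér's theorem in [12]. Transportation inequalities were applied to the IC in [13], eigenvalue sorting in [14], and interpolation between two entropies in [3].

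Logarithms are natural. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_2$ for the Euclidean, operator and Frobenius norms, and $\bar k=3-k$. The symbols $N,N',N''$ denote standard Gaussian vectors independent of everything else.

## II. System Model

Transmitter $i$ (Tx$i$), $1\le i\le M$, has average power $P_i>0$ and an independent message $W_{ji}$ for each receiver $j\in\{1,2\}$ (Rx$j$). Rx$j$ observes
$$y_j[t]=\sum_{i=1}^M h_{ji}x_i[t]+z_j[t],$$
where the gains are real constants and the noises are independent standard Gaussians. The sum-capacity $C_\Sigma$ is the supremum of the achievable total rates of the $2M$ messages.

Divide the transmitters into nonempty cells $\mathcal U_1,\mathcal U_2$, with $h_{ki}\ne0$ for $i\in\mathcal U_k$. This is only a labelling and does not restrict the messages. For $i\in\mathcal U_k$, define
$$\rho_k=\sum_{l\in\mathcal U_k}h_{kl}^2P_l,\qquad p_i=\frac{h_{ki}^2P_i}{\rho_k},\qquad b_i=\sqrt{\rho_k}\,\frac{h_{\bar ki}}{h_{ki}},\qquad \beta_i=b_i^2 .$$
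Thus $\rho_k$ is the SNR of cell $k$, and $\beta_i$ is the INR that Tx$i$ would cause if it delivered this SNR alone. Put
$$B_k=1+\max_{i\in\mathcal U_k}\beta_i,\qquad B_*=\max\{B_1,B_2\}.$$

The rescaled codeword $X_i=h_{ki}x_i^n/\sqrt{\rho_k}$ has power at most $p_i$, and the $p_i$ sum to one in each cell. The channel becomes
$$Y_k=\sqrt{\rho_k}\,T_k+S_{\bar k},\qquad T_k=\sum_{i\in\mathcal U_k}X_i,\qquad S_k=\sum_{i\in\mathcal U_k}b_iX_i+Z_{\bar k}.$$

## III. TDMA-TIN

Time is divided into slots. In each slot, one transmitter $i_k$ of cell $k$ sends a Gaussian codeword of rescaled power $\sigma_k\ge0$ to Rx$k$, and both receivers use TIN. With $\ell_k=\beta_{i_k}\sigma_k$, the sum-rate of the slot is
$$\varphi(\sigma,\ell)=\sum_{k=1}^2\frac12\log\Big(1+\frac{\rho_k\sigma_k}{1+\ell_{\bar k}}\Big).$$
Time sharing gives the following.

**Proposition 1.** *TDMA-TIN achieves every sum-rate below*
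$$R_{TT}(\boldsymbol p)=\sup\sum_s\tau_s\,\varphi(\sigma^{(s)},\ell^{(s)}),\tag{1}$$
*where the supremum is over finite schedules with slot lengths $\tau_s$ summing to one, in which Tx$i$ has average power at most $p_i$.*

The function $R_{TT}$ is finite, nondecreasing and concave. For fixed slot parameters, (1) is a linear program with $M+1$ constraints, so $M+1$ slots suffice.

## IV. Exact Optimality of TDMA-TIN

**Theorem 1.** *For every $M\ge2$ there is $c>0$ with the following property. Suppose that any two transmitters $i,j$ in the same cell satisfy*
$$b_ib_j\ge0,\tag{2}$$
$$|\beta_i-\beta_j|\le c,\tag{3}$$
*and that*
$$B_*^5\le c\,\min\{\rho_1,\rho_2\}.\tag{4}$$
*Then the real $M\times2$ Gaussian X channel has $C_\Sigma=R_{TT}(\boldsymbol p)$.*

The power shares $p_i$ are arbitrary. Since the scheme sends no cross-cell messages, the theorem also gives the sum-capacity of two interfering multiple access channels under (2)–(4), including the network of [10].

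The regime contains channels not covered by [1], [5]. For example, take $M=3$ with direct links of strength $\rho$ and cross links of strength about $\rho^\alpha$, $0<\alpha<1/5$, subject to (2) and (3). The conditions of [1], [5] fail, while Theorem 1 applies for large $\rho$. On the other hand, Theorem 1 does not subsume their regimes. Our constant $c$ is very small, and we do not claim that the exponent in (4) is optimal.

The next theorem explains conditions (2) and (3).

**Theorem 2.** *Let $M=3$, $\mathcal U_1=\{1,3\}$ and $p_1=p_3=1/2$.*

*(a) If $b_1=-b_3\neq0$ and (4) holds with $c\le1/4$, then $C_\Sigma>R_{TT}$.*

*(b) There is an absolute constant $C_0$ such that, for any fixed $b_1,b_3>0$ and $b_2$ with $C_0\le\beta_1-\beta_3\le\beta_3/C_0$, we have $C_\Sigma>R_{TT}$ for all sufficiently large $\rho_1=\rho_2$.*

Theorem 2 is proved in Appendix D. The achievability part of Theorem 1 is Proposition 1, and its converse is given next.

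## V. Converse for Theorem 1

For a random vector $A$, let $A_G$ be Gaussian with the same mean and covariance. Given side information $Q$, define the non-Gaussianity
$$D(A|Q)=h(A_G)-h(A|Q)=\mathbb E\,D_{\rm KL}(P_{A|Q}\|P_{A_G}).$$
We call $A'$ *degraded* from $A$ if it is a linear image of $A$ plus independent Gaussian noise. We use four standard facts.

**(F1)** The law of $A_G$ minimizes the above divergence among Gaussian laws, and degradation does not increase $D$. Moreover, $D(A|V,Q)=D(A|Q)+I(A;V|Q)$ and
$$D(V,A|Q)\le D(V|Q)+D(A|V,Q),$$
with equality if $V$ and $A$ are uncorrelated.

**(F2)** For jointly distributed $A,A'$,
$$D(A'+\sqrt\nu N|Q)\le D(A|Q)+\frac{\mathbb E|A-A'|^2}{2\nu}.$$
The noise may be restricted to a subspace containing $A-A'$. To see this, apply the chain rule and data processing to the pairs $(A,A'+\sqrt\nu N)$ and $(A_G,A_G+\sqrt\nu N)$; compare [15].

**(F3)** By Talagrand's inequality [16], $A$ can be coupled with a copy of $A_G$ independent of $Q$ so that $\mathbb E|A-A_G|^2\le2\|\mathrm{Cov}A\|D(A|Q)$. For centered $A$, this also bounds $\mathbb E|\mathbb E[A|Q]|^2$.

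**(F4)** If $\mathrm{Cov}\,Y=I$, then $D(Y+\sqrt tN|Q)$ is a nondecreasing convex function of $\eta=1/(1+t)$ that vanishes at $\eta=0$. This restates the exponential decay of relative Fisher information along the Ornstein–Uhlenbeck flow [16].

We choose a small $s_0=s_0(M)\le10^{-2}$, then a much smaller $\varepsilon=\varepsilon(M)$, and set $c=\varepsilon^3$. Define
$$\nu_k=\frac{\varepsilon}{B_k^2},\qquad \gamma_k=\frac1{8B_k-4},\qquad \delta_k=\begin{cases}10^{-3},&B_k<1+s_0,\\ s_0^3,&\text{otherwise.}\end{cases}$$

Let the pairs $(X_i,W_{\bar ki})$, $i\in\mathcal U_k$, $k=1,2$, be independent, with $X_i$ centered, $K_i=\mathrm{Cov}X_i\succ0$ and $\operatorname{tr}K_i\le np_i$. Put
$$Q_k=(W_{\bar ki})_{i\in\mathcal U_k},\qquad \Sigma_k=\sum_{i\in\mathcal U_k}K_i,\qquad L_k=\sum_{i\in\mathcal U_k}\beta_iK_i .$$
Two quantities measure how far these inputs are from a good TDMA schedule:
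$$\Xi_k=\sum_{i\in\mathcal U_k}\beta_i^2\operatorname{tr}K_i-\operatorname{tr}(L_k\Sigma_k^{-1}L_k),\qquad \Lambda_k=\sum_{\sigma:\,|\sigma-1|>\delta_k}(1+\sigma).$$
The last sum runs over the eigenvalues of $\Sigma_k$, with multiplicity. The quantity $\Xi_k$ is the mean-square error of the best linear estimate of $\sum_{i\in\mathcal U_k}\beta_iX_i$ from $T_k$. It vanishes under time division.

The first lemma bounds the gain from non-Gaussian inputs. It is proved in Appendices A and B.

**Lemma 1.** *Let $\Theta_k=D(S_k|Q_k)$ and $\Delta_k=D(T_k+\sqrt{\nu_k}N|Q_k)$. Under (2) and (3),*
$$\Theta_k\le(1-\nu_k)\Delta_k+\gamma_k\Big(1-\frac{4\delta_k}{B_k}\Big)\Xi_k+\frac{\delta_k^3}{2B_k}\Lambda_k .$$

The second shows that time division gains more. It is proved in Appendix C.

**Lemma 2.** *Let $\Phi_G=\frac12\sum_k[\log\det(\rho_k\Sigma_k+I+L_{\bar k})-\log\det(I+L_k)]$. Under (3) and (4),*
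$$\Phi_G+\sum_k\Big[\gamma_k\Big(1-\frac{3\delta_k}{B_k}\Big)\Xi_k+\frac{\delta_k^3}{B_k}\Lambda_k\Big]\le nR_{TT}(\boldsymbol p).$$

*Proof of Theorem 1.* Give $Q_k$ to Rx$k$. Its desired messages include $Q_{\bar k}$ and, together with $Q_k$, determine $T_k$. Fano's inequality therefore gives $nR_\Sigma\le\Phi+o(n)$, where
$$\Phi=\sum_k\big[h(Y_k|Q_k)-h(S_k|Q_k)\big]=\Phi_G+\sum_k\big[\Theta_k-D(Y_k|Q_k)\big].$$
We show that $\Phi\le nR_{TT}$. We may center the inputs. We may also assume $K_i\succ0$, by replacing $X_i$ with $\sqrt{1-t}\,X_i+\sqrt{tp_i}\,N_i$ and letting $t\to0$ at fixed $n$.

Split $S_{\bar k}$ along the eigenspaces of its covariance at the threshold $4B_{\bar k}$. Since $I+L_{\bar k}\preceq I+(B_{\bar k}-1)\Sigma_{\bar k}$, the upper part has energy at most
$$2\operatorname{tr}(I+L_{\bar k}-2B_{\bar k}I)^+\le2B_{\bar k}\Lambda_{\bar k}.$$
Apply (F3) to the lower part. This gives a Gaussian vector $G$, independent of cell $k$, with
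$$\mathrm{Cov}\,G\preceq4B_*I,\qquad \mathbb E|S_{\bar k}-G|^2\le8B_*(\Theta_{\bar k}+\Lambda_{\bar k}).$$
By (4), $4B_*/\rho_k\le\nu_k/2$. Applying (F2) with variance $\nu_k/2$ to $Y_k/\sqrt{\rho_k}$ and $T_k+G/\sqrt{\rho_k}$, and then (F1) and (4), we get
$$\Delta_k\le D(Y_k|Q_k)+\frac{8\varepsilon^2}{B_*^2}(\Theta_{\bar k}+\Lambda_{\bar k}).$$
Consequently,
$$\Phi\le\Phi_G+\sum_k\big[(1+8\varepsilon\nu_k)\Theta_k-\Delta_k+8\varepsilon\nu_k\Lambda_k\big].$$
For small $\varepsilon$, Lemma 1 bounds each bracket by the corresponding bracket in Lemma 2. Hence $\Phi\le nR_{TT}$. ∎

## Appendix A

This appendix shows that if a sum of independent vectors is nearly Gaussian, then weak observations of the summands are close to Gaussian. Here $C$ denotes absolute constants, and the side information takes finitely many values.

**Lemma 3.** *Let $X,V$ be centered with covariances $K$ and $I-K$, with $V$ independent of $(X,Q)$. Let $\Delta=D(X+V|Q)<\infty$ and $\Omega=\operatorname{tr}(K-K^2)$. For $0<s\le1$, put*
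$$U_s=\sqrt sX+N,\qquad G=K(I+sK)^{-1},\qquad m=\mathbb E[X|U_s,Q]-\sqrt s\,GU_s .$$
*Then $e(s):=\mathbb E|m|^2\le C(\Delta+s^{3/2}\Omega)$.*

What matters later is that the exponent of $s$ exceeds one.

*Proof.* Let $d(s)=D(U_s|Q)$ and $F=\mathrm{Cov}(X|U_s,Q)-G$, so that $\mathbb EF=-\mathbb E\,mm^{\mathsf T}$. The derivative in $s$ of the mutual information is half the MMSE, and that of the MMSE is $-\mathbb E\|\mathrm{Cov}(X|U_s,Q)\|_2^2$ [17]. Thus
$$d'=e/2,\qquad e'=\mathbb E\|F\|_2^2+2\operatorname{tr}(G\,\mathbb EF)\ge\mathbb E\|F\|_2^2-2e.\tag{5}$$

*Step 1: a first bound.* Put $Y=X+V$ and $H=G+I-K$. Then $0\prec H\preceq I$, $H(I+sK)=I+s(K-K^2)$ and $\mathrm{Cov}(Y|U_s,Q)=H+F$. We have
$$h(Y|Q)\le h(Y|U_s,Q)+I(X;U_s|Q),\qquad I(X;U_s|Q)=\tfrac12\log\det(I+sK)-d(s).$$
Bound $h(Y|U_s,Q)$ by its Gaussian value. With $\tilde F=H^{-1/2}FH^{-1/2}$ and $\phi(x)=x-\log(1+x)$, and using $\mathbb E\operatorname{tr}\tilde F\le-e$, we obtain
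$$2d(s)+e(s)+\mathbb E\operatorname{tr}\phi(\tilde F)\le2\Delta+s\Omega.\tag{6}$$
By (5) and $d(0)=0$, this implies
$$d(s)\le s\Delta+s^2\Omega/4.\tag{7}$$
Now $\phi(x)\ge x^2/4$ for $x\le1$, and $\phi(x)\ge x/4$ for $x\ge1$. Splitting the spectrum of $\tilde F$ at 1 therefore gives $F=F_1+F_2$ with
$$F_2\succeq0,\qquad \mathbb E\|F_1\|_2^2+\mathbb E\operatorname{tr}F_2\le4(2\Delta+s\Omega).\tag{8}$$

*Step 2: a noisy observation of $m$.* Let $O_a=\sqrt a\,m+N'$ and $J_a=I(U_s;O_a|Q)\le ae/2$. We have
$$\mathbb E[m|O_a,Q]=\mathbb E[Y|O_a,Q]-\sqrt s\,G\,\mathbb E[U_s|O_a,Q].$$
By (F1) and (F3), its mean square is at most
$$4(\Delta+J_a)+8s(d(s)+J_a)\le8(\Delta+d(s))+6ae.$$
Fix $\kappa=1/100$, and write $O=O_\kappa$ and $J=J_\kappa$. Integrating the MMSE of $m$ over $a\in[0,\kappa]$ gives
$$J\ge\frac\kappa2\big[0.97e-8(\Delta+d(s))\big].\tag{9}$$

*Step 3: little of this information concerns $X$.* Assume $s\le s_1:=1/20000$, and let $r=s/s_1$. Generate $U_s$ by degrading $U_r$. Their canonical correlations are at most $\sqrt{2s/r}=0.01$.

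Gaussian hypercontractivity, in entropy form [18], says the following. If a Gaussian pair has canonical correlations at most $\varrho$, then the two marginal divergences of any law from it sum to at most $1+\varrho$ times the joint divergence. Applied to $(U_r,U_s)$ given $(O,Q)$, it yields
$$d(r)+I(U_r;O|Q)+d(s)+J\le1.01\,(d(r)+J).$$
Since $I(X;O|Q)\le I(U_r;O|Q)$, it follows that
$$I(U_s;O|X,Q)=J-I(X;O|Q)\ge0.99J-0.01\,d(r).\tag{10}$$

*Step 4: Hermite expansion.* Given $(X,Q)$, the vector $m$ is a function of the standard Gaussian $U_s-\sqrt sX$, with Jacobian $\sqrt sF$. Let a bar denote expectation given $(X,Q)$. The degree-one part of $m$ has covariance $s\bar F^2$. The part of degree at least two is uncorrelated with it and has mean energy at most $\frac s2\mathbb E\|F\|_2^2$. Hence
$$I(U_s;O|X,Q)\le\tfrac12\mathbb E\log\det(I+\kappa s\bar F^2)+\frac{\kappa s}4\mathbb E\|F\|_2^2 .$$
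Using $\bar F^2\preceq2\bar F_1^2+2\bar F_2^2$ and $\log(1+x^2)\le|x|$, the log-determinant is at most
$$2\kappa s\|\bar F_1\|_2^2+\sqrt{2\kappa s}\operatorname{tr}\bar F_2 .$$
By (8), its mean is at most $C\sqrt s(\Delta+s\Omega)$. Combining this with (5), (7), (9) and (10) gives
$$se'(s)\ge\tfrac74e(s)-C(\Delta+s^{3/2}\Omega),\qquad 0<s\le s_1 .$$
Integrate $(s^{-7/4}e)'$ from $s$ to $s_1$, and bound $e(s_1)$ by (6). This proves the lemma for $s\le s_1$. For $s>s_1$, (6) suffices. ∎

**Lemma 4.** *Let $(\xi_i,Q_i)$, $1\le i\le q$, be independent pairs, with $\xi_i$ centered, $\mathrm{Cov}\,\xi_i=E_i$ and $\sum_iE_i=I$. Put $Q=(Q_i)_i$ and $\Delta=D(\sum_i\xi_i|Q)$. Let $A_0=0,A_1,\dots,A_q$ be matrices of equal size with $a_j:=\max\{\|A_{j-1}\|,\|A_j\|\}\le1/4$. Then*
$$D\Big(\sum_iA_i\xi_i+N\,\Big|\,Q\Big)\le Cq\sum_{j=1}^q\|A_j-A_{j-1}\|^2\Big(\Delta+a_j^3\sum_{i<j\le l}\operatorname{tr}E_iE_l\Big).$$

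*Proof.* Fix $j$ with $a_j>0$. Apply Lemma 3 with $X=\sum_{l\ge j}\xi_l$, side information $(Q_l)_{l\ge j}$ and $s=8a_j^2$. Then $\Omega=\sum_{i<j\le l}\operatorname{tr}E_iE_l$.

Let $A$ move linearly from $A_{j-1}$ to $A_j$ in unit time, and put
$$U(A)=AX+(\tfrac14I-AKA^{\mathsf T})^{1/2}N .$$
Let $\psi$ be the score of $U(A)$ given $Q$. Differentiating the expectation of a test function shows that the conditional law of $U(A)$ satisfies the continuity equation with velocity
$$(A_j-A_{j-1})w,\qquad w=\mathbb E[X|U(A),Q]+KA^{\mathsf T}\psi .$$

We can realize $U(A)$ as $AU_s/\sqrt s$ plus independent Gaussian noise. Then $A^{\mathsf T}\psi/\sqrt s$ is the conditional mean of the score $\sqrt s\,\mathbb E[X|U_s,Q]-U_s$ of $U_s$. Therefore $w=(I+sK)\mathbb E[m|U(A),Q]$, and $\mathbb E|w|^2\le4e(s)$.

The quadratic Wasserstein distance is at most the time integral of the $L^2$ norm of the velocity [19]. So $U(A_{j-1})$ and $U(A_j)$ can be coupled, given $Q$, at mean-square distance at most $4\|A_j-A_{j-1}\|^2e(s)$.

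Let $V_j$ be $\sum_iA_{\min(i,j)}\xi_i$ plus independent Gaussian noise, chosen so that the total covariance is $\frac12I+\sum_iA_iE_iA_i^{\mathsf T}$. The vectors $V_{j-1}$ and $V_j$ are obtained from $U(A_{j-1})$ and $U(A_j)$ by adding the same independent term. Also, $V_0$ is Gaussian and independent of $Q$, while $V_q=\sum_iA_i\xi_i+N/\sqrt2$. The triangle inequality, Cauchy–Schwarz and (F2) with $\nu=1/2$ finish the proof. ∎

## Appendix B

We first transfer the estimate for weak observations to strong ones, and then prove Lemma 1.

**Lemma 5.** *Let $0<s\le10^{-2}$, $\kappa=s/16$ and $\delta=s^3$. Let $T,R$ be centered and uncorrelated, with $0\prec\mathrm{Cov}\,T\preceq(1+2\delta)I$ and $\mathrm{Cov}\,R\preceq I$. Put $Y=(\mathrm{Cov}\,T)^{-1/2}T$ and $\Omega=\mathbb E|R|^2$. Let $Q$ be arbitrary with $\Delta=D(T|Q)<\infty$. Suppose that, for some $\mathcal E\ge0$,*
$$D(\sqrt sY+N,\sqrt\kappa R+N'|Q)\le\frac{s\kappa}{16}\Omega+\mathcal E.\tag{11}$$
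*There is $C_s$, depending only on $s$, such that for $0<\tau\le1/s$ and $0\le\theta\le\tau/C_s$,*
$$D(T+\theta R+\sqrt\tau N|Q)\le(1-\delta^2\tau^2)\Delta+\Big(1-\frac{s\tau}8\Big)\frac{\theta^2\Omega}{\tau(\tau+2)}+C_s\theta^2\mathcal E.$$

*Proof.* Here $C$ depends only on $s$. Put $Y_t=Y+\sqrt tN$, $O=\sqrt\kappa R+N'$, $J=I(R;O|Q)$ and $r=\Delta-D(Y_\tau|Q)$. By (F4), $\Delta-D(Y_t|Q)$ is nondecreasing and concave in $t$, and
$$r\ge\frac{\tau\Delta}{1+\tau}.\tag{12}$$

*Step 1: noise hides part of $R$.* Let $g(t)=D(Y_t|O,Q)$, so that $g(0)\le\Delta+J$. Since $Y$ and $O$ are uncorrelated, (11) gives
$$J-g(1/s)=\tfrac12\log\det(I+\kappa\,\mathrm{Cov}R)-D(Y_{1/s},O|Q)\ge\frac\kappa2\Big(1-\frac{3s}{16}\Big)\Omega-\mathcal E.$$
For $t\le\tau$, (F4) gives $g(t)\le(1-w)g(0)+wg(1/s)$, where $w=(1+s)t/(1+t)$. Hence
$$I(R;O|Y_t,Q)=J-g(t)+D(Y_t|Q)\ge w\Big[\frac\kappa2\Big(1-\frac{3s}{16}\Big)\Omega-\mathcal E\Big]-r.\tag{13}$$

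*Step 2: a path of observations.* For $0<u\le\tau$, define
$$U_u=T+\vartheta(u)R+\sqrt uN,\qquad \vartheta(u)=\theta\,\frac{u(u+2)}{\tau(\tau+2)}\le\frac{\theta u}\tau .$$
This vector is degraded from $(Y_t,O')$, where $t=(1-3\delta)u$ and $O'=\vartheta R+\sqrt{\delta u}\,N''$. Therefore
$$\frac\kappa2\operatorname{mmse}(R|U_u,Q)\ge I(R;O|Y_t,O',Q)\ge I(R;O|Y_t,Q)-\frac{\vartheta^2\Omega}{2\delta u}.$$
We have $(1+s)(1-3s/16)(1-3\delta)\ge1+3s/4$. For small $\theta/\tau$, (13) thus yields
$$\operatorname{mmse}(R|U_u,Q)\ge\Big(1+\frac s2\Big)\frac{u\,\Omega}{1+u}-C(\tau\mathcal E+r).\tag{14}$$

*Step 3: integration.* Let $\psi$ be the score of $U_u$ given $Q$, minus the Gaussian score $-(\mathrm{Cov}\,U_u)^{-1}U_u$. The entropy derivative formulas for Gaussian channels [17] give
$$\frac d{du}D(U_u|Q)=-\tfrac12\mathbb E|\psi|^2+\vartheta'\,\mathbb E\langle\psi,R\rangle\le\tfrac12\vartheta'^2\big[\Omega-\operatorname{mmse}(R|U_u,Q)\big].$$
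By (14), the bracket is at most $\frac{1-su/2}{1+u}\Omega+C(\tau\mathcal E+r)$. By (F2), $\limsup_{u\to0}D(U_u|Q)\le\Delta$. Integration gives
$$D(U_\tau|Q)\le\Delta+\Big(1-\frac{s\tau}4\Big)\frac{\theta^2\Omega}{\tau(\tau+2)}+C\theta^2\mathcal E+\frac{C\theta^2}\tau r.\tag{15}$$
Separately, (F1), (F2) with $\nu=\tau/2$, and concavity give
$$D(U_\tau|Q)\le D(Y_{\tau/4}|Q)+\frac{\theta^2\Omega}\tau\le\Delta-\frac r4+\frac{\theta^2\Omega}\tau.\tag{16}$$
Average (15) and (16) with weights $1-\delta\tau$ and $\delta\tau$. For small $\theta/\tau$, the coefficient of $r$ is at most $-\delta\tau/8$. The lemma follows from (12), $8\delta(1+\tau)\le1$ and $\delta(\tau+2)\le s/8$. ∎

*Proof of Lemma 1.* Drop the cell index and put $\beta=B-1$. By (2), after changing the sign of $S$ if necessary, we may assume $0\le b_1\le b_2\le\cdots$.

Let $\Pi$ project onto the eigenspaces of $\Sigma$ with $|\sigma-1|>\delta$, so that $\Lambda=\operatorname{tr}\Pi(I+\Sigma)$. On the complementary subspace, let $X_i^\circ=(I-\Pi)X_i$, and let $\tilde X_i$ be $X_i^\circ$ plus independent Gaussian noise of covariance $2\nu\,\mathrm{Cov}X_i^\circ$. Define
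$$\tilde T=\sum_i\tilde X_i,\qquad \tilde S=\sum_ib_i\tilde X_i+\sqrt{1-4\nu\beta}\,N .$$
Then $\tilde T$ is degraded from $T+\sqrt\nu N$, and $(I-\Pi)S$ is degraded from $\tilde S$. The spectrum of $\tilde\Sigma=\mathrm{Cov}\,\tilde T$ lies in $[1-\delta,1+2\delta]$.

Put $\xi_i=\tilde\Sigma^{-1/2}\tilde X_i$, $E_i=\mathrm{Cov}\,\xi_i$ and $Y=\sum_i\xi_i$. For real coefficients $\boldsymbol a=(a_i)$, the residual $R(\boldsymbol a)=\sum_ia_i(\xi_i-E_iY)$ is uncorrelated with $Y$, and
$$\mathbb E|R(\boldsymbol a)|^2=\sum_{i<l}(a_i-a_l)^2\operatorname{tr}E_iE_l.\tag{17}$$
Let $q(\boldsymbol a)=\mathbb E|\tilde\Sigma^{1/2}R(\boldsymbol a)|^2$. We claim that
$$q(\boldsymbol\beta)\le(1+2\nu)(\Xi+2c^2\Lambda).\tag{18}$$
Indeed, $q(\boldsymbol\beta)/(1+2\nu)$ is the linear estimation error of $\zeta=\sum_i(\beta_i-\beta)X_i^\circ$ from $(I-\Pi)T$. Using $\Pi T$ as well lowers this error to at most $\Xi$. The decrease is the trace of a matrix of rank at most $\Lambda$ that is bounded by $\mathrm{Cov}\,\zeta\preceq2c^2I$.

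**Case $\beta<s_0$.** By (F1), $\Theta\le D(\tilde S|Q)+\beta\Lambda/2$. Apply Lemma 4 with $A_i=b_i\tilde\Sigma^{1/2}/\sqrt{1-4\nu\beta}$. For $i<l$,
$$\sum_{i<j\le l}(b_j-b_{j-1})^2b_j^3\le(b_l-b_i)^2b_l^3\le\sqrt\beta\,(\beta_l-\beta_i)^2 .$$
By (17), therefore,
$$\Theta\le CM\big(\beta\Delta+\sqrt\beta\,q(\boldsymbol\beta)\big)+\beta\Lambda/2$$
with $C$ absolute. Since $\delta=10^{-3}$ here, (18) gives the lemma once $s_0$ is small.

**Case $\beta\ge s_0$.** Now $C$ may depend on $M$ and $s_0$, but not on $\varepsilon$. Put $\omega=c/\beta\le Cc/B$. By (3), $b_i/\sqrt\beta=1+\omega a_i$ with $a_i\in[-1,0]$.

Let $V=\Pi(T+N'/\sqrt{2\beta})$ and $\Delta'=D(\tilde T|V,Q)$. Since $V$ and $\tilde T$ are uncorrelated, (F1) gives
$$D(V|Q)+\Delta'\le\Delta.\tag{19}$$
Both $D(V|Q)$ and $I(T;V|Q)$ are at most $\beta\Lambda$. Applying (F2) on the range of $\Pi$, and then (F1), gives
$$\Theta\le D(V|Q)+D(\tilde S|V,Q)+\beta\omega^2\Lambda.\tag{20}$$

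Let $H=\omega\tilde\Sigma^{1/2}(\sum_ia_iE_i)\tilde\Sigma^{-1/2}$, so that $\|H\|\le2\omega$. Multiplying $\tilde S$ by $(I+H)^{-1}/\sqrt\beta$ shows that it is degraded from $\tilde T+\theta R+\sqrt\tau N$, where
$$R=\Gamma R(\boldsymbol a),\qquad \Gamma=\tfrac12(I+H)^{-1}\tilde\Sigma^{1/2},\qquad \theta=2\omega,\qquad \tau=\frac{1-4\nu\beta}{\beta(1+2\omega)^2}.$$
Here $\|\Gamma\|\le1$, $\|\Gamma^{-1}\|\le4$ and $\mathrm{Cov}R\preceq I$.

To verify (11) with $s=s_0$, apply Lemma 4 to
$$A_i=\begin{pmatrix}\sqrt s\,I\\ \sqrt\kappa\,\Gamma\big(a_iI-\sum_la_lE_l\big)\end{pmatrix}.$$
The overlap sum is empty for $j=1$, and $\|A_j-A_{j-1}\|^2\le\kappa(a_j-a_{j-1})^2$ for $j\ge2$. Using (17), and adding the conditioning on $V$ by (F1), we get
$$D(\sqrt sY+N,\sqrt\kappa R+N''|V,Q)\le C_1M\kappa s^{3/2}\Omega+C\Delta'+\beta\Lambda,$$
where $\Omega=\mathbb E|R|^2$ and $C_1$ is absolute. Choose $s_0$ so that $C_1M\sqrt{s_0}\le1/16$. Since $\theta/\tau\le Cc$ and $1/(2B)\le\tau\le1/s_0$, Lemma 5 applies and gives, for small $\varepsilon$,
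$$D(\tilde S|V,Q)\le(1-\nu)\Delta'+\Big(1-\frac{s_0}{16B}\Big)\frac{\theta^2\Omega}{\tau(\tau+2)}+\frac{Cc^2}B\Lambda.\tag{21}$$

It remains to evaluate the middle term. We have $\beta_i/\beta=1+2\omega a_i+\omega^2a_i^2$. The function $\sqrt q$ is a seminorm that vanishes on constants, and (17) gives $q((a_i^2)_i)\le16q(\boldsymbol a)$. Hence
$$\sqrt{q(\boldsymbol\beta)}\ge2\beta\omega(1-2\omega)\sqrt{q(\boldsymbol a)}.$$
Also $\theta^2\Omega\le\omega^2q(\boldsymbol a)/(1-2\omega)^2$. Since $\gamma=1/(4+8\beta)$, these bounds and (18) yield
$$\frac{\theta^2\Omega}{\tau(\tau+2)}\le\Big(1+\frac{C\varepsilon}B\Big)\gamma\,(\Xi+2c^2\Lambda).$$
Insert this into (21) and (20). Then use $\nu D(V|Q)\le\varepsilon\Lambda/B$ and (19). As $4\delta=4s_0^3<s_0/16$, the lemma follows for small $\varepsilon$. ∎

## Appendix C

In this appendix we prove Lemma 2. Constants $C$ depend only on $M$, and $c$ is small compared with $\delta_1^3$ and $\delta_2^3$.

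**Reduction to one dimension.** Let $\sigma_{kt}$ and $\ell_{kt}$, $1\le t\le n$, be the eigenvalues of $\Sigma_k$ and $L_k$. List them in decreasing order for $k=1$ and in increasing order for $k=2$. By Fiedler's inequality [20], the determinant of a sum of two positive matrices is at most the product of the sums of their oppositely ordered eigenvalues. Thus
$$\Phi_G\le\sum_t\varphi(\sigma_{\cdot t},\ell_{\cdot t}).$$

By Lidskii's theorem [20], the difference of the ordered spectra of two symmetric matrices is majorized by the spectrum of their difference. For $x\ge0$, this gives
$$\sum_t(\ell_{kt}-x\sigma_{kt})^+\le\operatorname{tr}(L_k-x\Sigma_k)^+\le\sum_{i\in\mathcal U_k}(\beta_i-x)^+\operatorname{tr}K_i .$$
Consider the measure with mass $\sigma_{kt}$ at $\ell_{kt}/\sigma_{kt}$, and the measure with mass $\operatorname{tr}K_i$ at $\beta_i$. They have equal total masses and means, so the first precedes the second in convex order. They therefore admit a martingale coupling [21]. That is, there are probability vectors $\pi_{kt}$ on $\mathcal U_k$ with
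$$\ell_{kt}=\sigma_{kt}\sum_i\pi_{kt}(i)\beta_i,\qquad \sum_t\sigma_{kt}\pi_{kt}(i)=\operatorname{tr}K_i .$$
The trace rearrangement inequality $\operatorname{tr}(L_k^2\Sigma_k^{-1})\ge\sum_t\ell_{kt}^2/\sigma_{kt}$ then gives
$$\Xi_k\le\sum_t\sigma_{kt}\mathrm{Var}_{\pi_{kt}}(\beta_i).$$

Let $\boldsymbol\lambda\ge0$ be a supergradient of $R_{TT}$ at $\boldsymbol p$, and let $v=R_{TT}(\boldsymbol p)-\boldsymbol\lambda\cdot\boldsymbol p$. Regard $\lambda_i$ as the price of the power of Tx$i$. The rate of any schedule minus its cost is then at most $v$.

Call cell $k$ *regular* if $|\sigma_k-1|\le\delta_k$. It suffices to prove, for all $\sigma_k>0$ and $\pi_k$, with $\ell_k=\sigma_k\sum_i\pi_k(i)\beta_i$ and $V_k=\mathrm{Var}_{\pi_k}(\beta_i)$, that
$$\varphi+\sum_k\Big[\gamma_k\Big(1-\frac{3\delta_k}{B_k}\Big)\sigma_kV_k+\frac{\delta_k^3(1+\sigma_k)}{B_k}\mathbf 1_{k\text{ irregular}}-\sigma_k\,\boldsymbol\lambda\cdot\pi_k\Big]\le v.\tag{22}$$
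Summing (22) over $t$ proves the lemma.

**The prices.** Halving all powers loses at most $\log2$ in rate, so $\boldsymbol\lambda\cdot\boldsymbol p\le2$. Handing all slots of Tx$i$ to Tx$j$ in the same cell loses at most $cp_i/2$, so $\lambda_i\le\lambda_j+c/2$. Hence $\lambda_i\le3$ for all $i$.

From now on, subtract $\frac12\log\rho_1\rho_2$ from $\varphi$, $R_{TT}$ and $v$. Then $\varphi=\varphi_1+\varphi_2$, where
$$\varphi_k=\frac12\log\frac{\sigma_k+z_k}{1+\ell_k},\qquad z_k=\frac{1+\ell_{\bar k}}{\rho_k}\le\frac{c(1+\sigma_{\bar k})}{B_*^4}.\tag{23}$$
The function $f_k(x)=-\frac12\log(B_k-1+1/x)$ is increasing and concave, and (3) gives
$$f_k(\sigma_k)\le\varphi_k\le f_k(\sigma_k+z_k)+B_kz_k+\frac{c(1+\sigma_k)}{B_k}.\tag{24}$$

Let $\mu_k=\min_{i\in\mathcal U_k}\lambda_i$ and $g_k(x)=f_k(x)-\mu_kx$. Modify a nearly optimal schedule for $\boldsymbol p$ in two ways. In cell $k$, use the cheapest transmitter at constant power $x$. In the other cell, raise the power in each slot by the old value of $z_{\bar k}$.

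By (23), (24) and Jensen's inequality, the old average of $\varphi_k$ is at most $f_k(1)+Cc/B_k$, and the new one is at least $f_k(x)$. The decrease in the average of $\varphi_{\bar k}$ and the added cost in that cell are at most $Cc/B_*^3$. The new rate minus cost is at most $v$, and $\sum_{i\in\mathcal U_k}\lambda_ip_i\ge\mu_k$. It follows that
$$g_k(x)\le g_k(1)+Cc/B_k\qquad\text{for all }x>0 .$$
On $[0.9,1.1]$ we have $g_k''\le-1/(3B_k)$. A second difference with step $\delta_k/4$ now gives $g_k(1\pm\delta_k/2)\le g_k(1)-\delta_k^2/(50B_k)$. By concavity, for all $x>0$,
$$g_k(x)\le g_k(1)+\frac{Cc}{B_k}-\frac{\delta_k}{25B_k}\Big(|x-1|-\frac{\delta_k}2\Big).\tag{25}$$
Finally, put
$$v_k=\sup_{i\in\mathcal U_k,\ x>0}\Big[\frac12\log\frac x{1+\beta_ix}-\lambda_ix\Big].$$
Then $g_k(1)\le v_k$ and $v_1+v_2\le v$.

**Time division in a regular cell.** Drop the cell index, and set
$$\bar\beta=\ell/\sigma,\qquad y_i=\beta_i-\bar\beta,\qquad \alpha=\frac1{2\bar\beta+1/\sigma},\qquad \chi=\sigma\bar\beta\alpha .$$
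Here $|y_i|\le c$, $\chi\le1$ and $\alpha\le2/B$. Give Tx$i$ the time fraction $\pi(i)(1-\chi y_i)$ at power $\sigma/(1-\chi y_i)$. This preserves the energy of every transmitter. It raises the average of $\frac12\log\frac\sigma{1+\ell}$ by
$$-\frac12\sum_i\pi(i)(1-\chi y_i)\log(1+\alpha y_i)=\frac V2\Big[\chi\alpha+\frac{\alpha^2}2(1+O(c))\Big]\ge\gamma\Big(1-\frac{2\delta}B\Big)\sigma V,\tag{26}$$
where we used $\chi\alpha+\alpha^2/2=\sigma\alpha/2$.

**Case 1: both cells are regular.** Apply this time division independently in the two cells. The part of $\varphi$ not accounted for in (26) is $\frac12\sum_k\log(1+z_k/\sigma_k)$. As a function of the variables $(\sigma_k,\ell_k/B_*)_{k=1,2}$, it has second derivatives $O(cB_*^{-4})$.

Time division preserves the means of these variables and gives them variances $O(V_k)$. This part therefore changes by $O(cB_*^{-4})(V_1+V_2)$, which is at most $\sum_k\gamma_k\delta_k\sigma_kV_k/B_k$. So the left side of (22) is at most the rate minus cost of a schedule, and hence at most $v$.

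**Case 2: some cell is irregular.** Let $\mathcal L_k$ be $\varphi_k$ plus the $k$th bracket of (22). For a regular cell, (26) gives $\mathcal L_k\le v_k+z_k$.

For an irregular cell, $|\sigma_k-1|-\delta_k/2\ge\delta_k(1+\sigma_k)/5$ and $V_k\le c^2$. Since $\delta_k^2/125\ge8\delta_k^3$, (24) and (25) give
$$\mathcal L_k\le v_k-\frac{6\delta_k^3(1+\sigma_k)}{B_k}+CB_kz_k .$$
By (23), the terms containing $z_1,z_2$ total at most $CcB_*^{-3}(2+\sigma_1+\sigma_2)$. They are absorbed by the negative terms of the irregular cells. Thus $\mathcal L_1+\mathcal L_2\le v_1+v_2\le v$, which proves (22). ∎

## Appendix D

In this appendix we prove Theorem 2. For independent scalar inputs, joint decoding within each cell and TIN across cells achieve $\sum_k[h(Y_k)-h(S_k)]$. We take $X_2$ standard Gaussian.

**Part (a).** The rate $R_{TT}$ depends on the $b_i$ only through the $\beta_i$. It is therefore achievable in the IC obtained by setting $b_3=b_1$ and merging Tx1 and Tx3. By (4), this IC satisfies the noisy interference condition of [2], namely
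$$\frac{|b_1|B_2}{\sqrt{\rho_1}}+\frac{|b_2|B_1}{\sqrt{\rho_2}}\le1 .$$
Hence $R_{TT}$ is the full-power Gaussian TIN rate.

We now use a cancellation of the kind introduced in [12]. Let $X_1$ and $-X_3$ be independent with density $g(x)(1+tu(x))$, where $g$ is the $\mathcal N(0,1/2)$ density and $u\ne0$ is bounded, odd and orthogonal to $x$ in $L^2(g)$. Means and variances do not depend on $t$.

The first-order perturbations cancel in $T_1$, so $D(Y_1)=O(t^4)$. They add in $S_1$. Since Gaussian convolution is injective, $D(S_1)=at^2+O(t^3)$ with $a>0$. By (F4), $D(Y_2)\le\eta D(S_1)$ for a fixed $\eta<1$. The achieved rate
$$R_{TT}+D(S_1)-D(Y_1)-D(Y_2)$$
therefore exceeds $R_{TT}$ for small $t\neq0$.

**Part (b).** Write $\rho=\rho_1=\rho_2$ and $F_i(x)=-\frac12\log(\beta_i+1/x)$. Let
$$\lambda=F_3'(1/2)=\frac2{2+\beta_3},\qquad w=F_3(1/2)-\frac\lambda2 .$$
Then $F_3(x)\le w+\lambda x$. Since $\beta_1\ge\beta_3+6$, we also have $F_1(x)\le-\frac12\log\beta_1\le w$.

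In any slot, the term $\varphi_k$ defined in (23) is at most $F_{i_k}(\sigma_k+z_k)+\beta_{i_k}z_k/2$, and the average of $z_k$ is $O(1/\rho)$. Averaging over a schedule gives
$$R_{TT}\le\log\rho+F_3(1/2)+F_2(1)+O(1/\rho).\tag{27}$$

Next we align part of the interference, in the spirit of [7]. Let $\theta=b_1/b_3-1$ and $m=\lfloor C_0/3\rfloor$. The hypothesis implies $m\le1/\theta$ and $m\le\theta\beta_3$. Take independent $U,U'$ uniform on $\{0,\dots,m-1\}$ and $V$ uniform on $[0,1)$, and set
$$b_3X_1=\frac{U'}\theta,\qquad b_3X_3=\frac{1+\theta}\theta U+V .$$
Then $b_3T_1=(U+U')/\theta+U+V$ is uniform on a set of measure $m^2$, while
$$S_1=\frac{1+\theta}\theta(U+U')+V+Z_2 .$$
Consequently,
$$h(T_1)-h(S_1)\ge\log m-\tfrac12\log\beta_3-3,\qquad \mathbb EX_3^2\le4\beta_3 .$$
For $m>e^{11}$, it follows that $h(T_1)-h(S_1)-\lambda\mathbb EX_3^2>w$.

Use these inputs for a small fraction of the time. For the rest of the time, silence Tx1 and let Tx3 send a Gaussian signal with its remaining energy. A first-order expansion in the time fraction shows that the average of $h(T_1)-h(S_1)$ exceeds $F_3(1/2)$ by a positive amount independent of $\rho$. Since $h(Y_k)\ge\frac12\log\rho+h(T_k)$, the achieved rate exceeds (27) for large $\rho$. ∎
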